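# Large Lottery Blotto Games with Tullock Exponent $R>1$: Approximate Equilibria and Sharp Asymptotics of the Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Lottery Blotto game with Tullock exponent $R$, two players divide fixed budgets among $n$ battlefields, and a bid $x$ beats a bid $y$ with probability $x^R/(x^R+y^R)$. For $R>1$, pure equilibria can fail to exist, and the known guarantee for approximate equilibria needs $R$ to grow faster than $n$. We treat every $R>1$, with asymmetric budgets and player-specific values, assuming that the values lie between two positive constants. Each solution of an explicit pair of equations gives a strategy profile whose error is an $O(n^{-2})$ fraction of the total value, uniformly in $R$. Conversely, for large $n$, the expected allocations and payoffs of every approximate equilibrium are close to those given by an approximate solution. The equations and payoffs are those of the Colonel Blotto game for all $R\ge2$, and the threshold $2$ is sharp. For $2<R<\infty$, the limiting bids follow the purely atomic equilibrium of the single Tullock contest. We prove that its $k$-th largest atom is $K\exp\big(-2\pi\sqrt{(k+\kappa)/(R(R-2))}\big)$ up to a relative error $O(e^{-c\sqrt k})$, for some constants $K,\kappa,c$ depending on $R$. We give a matching formula for its probability.

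## 1. Introduction

In the *Colonel Blotto game* of Borel (1921), two players split their budgets among $n$ battlefields, and each battlefield goes to the higher bid. In advertising, elections or security, a higher expenditure usually improves the chance of winning without making it certain. The *Lottery Blotto game* models this with a contest success function (CSF). The standard choice is the power form of Tullock (1980), whose exponent $R$ measures how decisive expenditure is. The case $R=1$ is a raffle, and $R=\infty$ is the Colonel Blotto game.

Both ends of this family are well studied. For $R\le1$, payoffs are concave and there are pure equilibria. For $R=\infty$ and many battlefields, equilibria are obtained by coupling uniform-type distributions. Between the two, the players may have to randomize, and for $R>2$ no formula is known for the equilibrium of even a single contest. Vu, Loiseau and Silva (2019) approach this range from the Colonel Blotto side. They show that their *independently uniform* (IU) strategies have relative error at most $\varepsilon$ when $n\gtrsim\varepsilon^{-2}\ln(1/\varepsilon)$ and $R\gtrsim(n/\varepsilon)\ln(1/\varepsilon)$. This leaves open how to play at a fixed exponent, and how decisive the contests must be for the Colonel Blotto predictions to apply.

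We answer both questions for large $n$, under their assumption that the values are bounded above and away from zero. *Our first contribution is a description of the approximate equilibria for every $R>1$.* We construct strategies with relative error $O(n^{-2})$, uniformly in $R$. We also show that the expected allocations and payoffs of all approximate equilibria have nearly the form that our construction gives. For the unbiased CSF, this form does not depend on $R$ once $R\ge2$. In particular, with common values and budgets $X_A\le X_B$, the weaker player's share is $X_A/(2X_B)+O(n^{-2})$ for every $R\ge2$, as in the Colonel Blotto game.

The bids do depend on $R$. For fixed $2<R<\infty$, on most battlefields, the marginals of every equilibrium approach rescaled copies of one discrete law, possibly mixed with the zero bid. This law is the equilibrium of the single Tullock contest. *Our second contribution is an asymptotic formula for its atoms and their probabilities* (Theorem 5.1). The formula is explicit up to two constants depending on $R$, and its relative error at the $k$-th atom is exponentially small in $\sqrt k$.

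### 1.1. Related Work

For $R=\infty$, Kovenock and Roberson (2021) solve the relaxation in which budgets hold only in expectation. Perchet, Rigollet and Le Gouic (2022) determine when its marginals can be coupled into an exact equilibrium. Bichler and Ghosh (2026) give exact samplers in that regime, and an approximation scheme for arbitrary common values. Paarporn and Marden (2026) survey the area. We show that the corresponding coupling never exists when $2<R<\infty$.

For finite $R$, the literature concerns pure equilibria: see Friedman (1958), Robson (2005), Kim, Kim and Kim (2018), Xu and Zhou (2018), and Li and Zheng (2022). Apart from the IU strategies, we know of no earlier construction of mixed approximate equilibria for the power form with hard budgets and player-specific values.

We rely on the theory of the single contest with linear costs. Nti (1999) and Wang (2010) solve it for $R\le2$. For $R>2$, Baye, Kovenock and de Vries (1994), Alcalde and Dahm (2010) and Ewerhart (2015, 2017) show that its payoffs are those of the all-pay auction. Lemma 3.2 restates these solutions in the form that we need. Ewerhart (2015) proves that the symmetric equilibrium for $R>2$ has infinitely many atoms accumulating only at zero, and Ewerhart (2024) proves uniqueness. To our knowledge, the asymptotics of the atoms and of their probabilities were not known.

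Root-exponential clustering is familiar from rational approximation (Newman, 1964; Stahl, 2003). Our use of a counting function was suggested by its role in Bethe equations (Destri and de Vega, 1992). No result from these works is needed.

### 1.2. Roadmap and Notation

Section 2 defines the games, and Section 3 treats a single battlefield. Section 4 constructs and characterizes approximate equilibria. Section 5 describes the bids for $R>2$, and Section 6 concludes. Proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$, and $d_L$ for the Lévy distance between the laws of two random variables. The symbols $C,c$ denote positive constants that may change from line to line.

## 2. Games Formulation

Players $A$ and $B$ have budgets $X_A,X_B>0$. A pure strategy of player $P$ is a vector in $\mathbb R^n_{\ge0}$ whose coordinates sum to at most $X_P$. A mixed strategy is a distribution on such vectors. Player $P$ values battlefield $i$ at $w_i^P$. Put $W_P=\sum_iw_i^P$ and $v_i^P=w_i^P/W_P$. Following Vu et al. (2019), we assume throughout that

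$$0<\underline w\le w_i^P\le\bar w\qquad\text{for all } i\in[n],\ P\in\{A,B\}.\tag{A0}$$

With $M=\bar w/\underline w$, this gives $1/(Mn)\le v_i^P\le M/n$.

Fix a tie-breaking parameter $\alpha\in[0,1]$. For $1<R<\infty$, let

$$\psi(x,y)=\frac{x^R}{x^R+y^R},\qquad \psi(0,0)=\alpha .$$

For $R=\infty$, let $\psi(x,y)$ be $1$, $\alpha$ or $0$ according as $x>y$, $x=y$ or $x<y$.

**Definition 2.1.** In the game $\mathcal G_n(R)$, the pure strategies $\boldsymbol x$ and $\boldsymbol y$ give $A$ the payoff $\sum_iw_i^A\psi(x_i,y_i)$ and $B$ the payoff $\sum_iw_i^B(1-\psi(x_i,y_i))$. A mixed profile is an *$\varepsilon$-equilibrium* if no player $P$ gains more than $\varepsilon W_P$ by deviating.

Errors are thus relative to the total value. Exchanging the players only replaces $\alpha$ by $1-\alpha$, so we often argue for one player only.

The biased power form $\alpha x^R/(\alpha x^R+(1-\alpha)y^R)$ of Vu et al., with $0<\alpha<1$, is also covered. A change of units turns it into $\psi$ and multiplies $X_A$ by $(\alpha/(1-\alpha))^{1/R}$.

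In Sections 3–4 and Appendices A–C, the constants $C,c,n_0$ depend only on $M,X_A,X_B$. In particular, they do not depend on $R$.

## 3. Preliminaries

**Definition 3.1.** Let $2<R<\infty$. A random variable $Y\ge0$ has a *Tullock law* if

$$\mathbb EY\le\tfrac12\qquad\text{and}\qquad\mathbb E\psi(x,Y)\le x\quad\text{for all }x>0.\tag{3.1}$$

We take one result from contest theory without proof. *For $2<R<\infty$, the symmetric two-player contest in which a bid $x\ge0$ against $y\ge 0$ pays $\psi(x,y)-x$, with $\alpha=1/2$, has a symmetric mixed equilibrium with zero expected payoffs* (Baye et al., 1994; Alcalde and Dahm, 2010; Ewerhart, 2015). Its bid distribution satisfies (3.1). Appendix D, which is independent of the other appendices, shows that the Tullock law is unique, is concentrated on $(0,1)$, and has mean $1/2$.

Define a random variable $Z\in(0,2]$ of mean one as follows:

- for $1<R\le2$, $Z=1$;
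- for $2<R<\infty$, $Z/2$ has the Tullock law;
- for $R=\infty$, $Z$ is uniform on $(0,2]$.

Put $r=\min\{R,2\}$, $t_R=(r-1)^{1/r}\le 1$ and $c_R=t_R^{r-1}/r$. The *effective CSF* is

$$V(t)=\begin{cases}c_Rt,&0\le t\le t_R,\\ t^r/(1+t^r),&t_R\le t\le1/t_R,\\ 1-c_R/t,&t\ge1/t_R,\end{cases}\qquad\text{and we set } h(t)=tV'(t).$$

For every $R\ge2$ we have $t_R=1$, $c_R=1/2$ and $h(t)=\frac12\min\{t,1/t\}$. In that case, $V$ is the CSF of Alcalde and Dahm (2007).

Finally, for $t>0$, let $q(t)=\min\{1,t/t_R\}$. Let $Z_t$ be distributed as $Z/q(t)$ with probability $q(t)$, and equal to zero otherwise. It has mean one.

**Lemma 3.2.** *Let $R\in(1,\infty]$.*

*(i) $V$ is concave, $V'$ is $6$-Lipschitz, $V(t)+V(1/t)=1$, and*
$$\tfrac14\min\{t,1/t\}\le h(t)=h(1/t)\le\min\{t,1/t\}.$$

*(ii) Let $a,b>0$ and $t=a/b$. For all $x,y\ge0$,*

$$\mathbb E\psi(x,bZ_{1/t})\le V(t)+h(t)\Big(\frac xa-1\Big),\qquad \mathbb E\psi(aZ_t,y)\ge V(t)-h(t)\Big(\frac yb-1\Big).\tag{3.2}$$

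So $V(a/b)$ is the value of a single battlefield on which the players spend $a$ and $b$ in expectation. To divide the budgets, take multipliers $\lambda_A,\lambda_B>0$ and define

$$t_i=\frac{\lambda_Bv_i^A}{\lambda_Av_i^B},\qquad a_i=\frac{v_i^Ah(t_i)}{\lambda_A},\qquad b_i=\frac{v_i^Bh(t_i)}{\lambda_B},\qquad A_i^*\sim a_iZ_{t_i},\qquad B_i^*\sim b_iZ_{1/t_i}.\tag{3.3}$$

Note that $a_i/b_i=t_i$.

**Definition 3.3.** The pair $(\lambda_A,\lambda_B)$ is an *$\eta$-solution* if

$$\Big|\sum_ia_i-X_A\Big|\le\eta X_A\qquad\text{and}\qquad\Big|\sum_ib_i-X_B\Big|\le\eta X_B.$$

A $0$-solution is called a *solution*.

With $\gamma=\lambda_A/\lambda_B$, the solutions correspond to the positive roots of

$$\gamma X_A\sum_iv_i^B\,h\Big(\frac{v_i^A}{\gamma v_i^B}\Big)=X_B\sum_iv_i^A\,h\Big(\frac{v_i^A}{\gamma v_i^B}\Big).\tag{3.4}$$

For every $R\ge2$, this is the equation of Kovenock and Roberson (2021) that indexes the IU strategies.

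**Lemma 3.4.** *A solution exists. Every $\eta$-solution with $\eta\le1/2$ satisfies $1/C\le t_i,\ na_i,\ nb_i\le C$ for all $i$.*

## 4. Approximate Equilibria of the Lottery Blotto Game

### 4.1. The Cross-Normalized Strategies

The variables $A_i^*$ meet the budget only in expectation. The IU strategies deal with this by drawing independently and dividing by the total. We change that construction in two ways. First, we reduce the fluctuation of the total with the following known coupling (see Embrechts, Wang and Wang, 2015).

**Lemma 4.1.** *Any finite family of laws on $[0,\Delta]$ has a coupling whose sum is almost surely within $\Delta$ of its mean.*

Second, we make each bid independent of the factor that rescales it. To do so, we split the battlefields into $I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and $I_2=[n]\setminus I_1$, and let each half absorb the excess of the other.

Fix an $\eta$-solution with $\eta\le1/2$, and put

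$$\Delta=2\max_i\max\{a_i,b_i\},\qquad \rho=\frac{\Delta}{\min_{g=1,2}\min\{\sum_{i\in I_g}a_i,\ \sum_{i\in I_g}b_i\}}.$$

Since $q(t)\ge\min\{1,t\}$, we have $A_i^*,B_i^*\le\Delta$. By Lemma 3.4, $\rho\le C/n$. We take $n_0$ such that $\rho\le1/2$ for $n\ge n_0$.

**Definition 4.2.** The *cross-normalized (CN) strategy* of $A$ is generated as follows. That of $B$ uses $B_i^*,b_i,X_B$ in place of $A_i^*,a_i,X_A$.

1. Draw $(A_i^*)_{i\in I_1}$ and $(A_i^*)_{i\in I_2}$ independently of each other, each from the coupling of Lemma 4.1.
2. For $g=1,2$, put $m_g=\sum_{i\in I_g}a_i$ and $E_g=\sum_{i\in I_g}A_i^*-m_g$.
3. Allocate $S_gA_i^*$ to each battlefield $i\in I_g$, where

$$S_g=\frac{X_A}{(m_1+m_2)(1+\rho^2)}\Big(1-\frac{E_{3-g}}{m_g}\Big).$$

The factors $S_g$ are positive. The strategy is feasible because its total allocation is

$$\frac{X_A}{1+\rho^2}\Big(1-\frac{E_1E_2}{m_1m_2}\Big)\le X_A.$$

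### 4.2. Approximate Equilibria with Player-Specific Values

**Theorem 4.3.** *Assume (A0). Let $R\in(1,\infty]$, $n\ge n_0$ and $0\le\eta\le1/2$. The CN profile of any $\eta$-solution is a $C(\eta+n^{-2})$-equilibrium of $\mathcal G_n(R)$. In this profile, $A$ wins each battlefield $i$ with a probability within $C(\eta+n^{-2})$ of $V(t_i)$. In particular, every root of (3.4) gives a $Cn^{-2}$-equilibrium.*

The proof is in Appendix B. Multiplying a bid by an independent factor $S$ has the same effect as dividing the opposing bid by $S$. The bounds (3.2) are affine, so only $\mathbb E[1/S]$ matters, and the first-order fluctuation cancels.

The next theorem is a converse. Given a mixed profile, write $A_i,B_i$ for the bids on battlefield $i$, and $\bar\psi_i=\mathbb E\psi(A_i,B_i)$.

**Theorem 4.4.** *Assume (A0). Consider any $\varepsilon$-equilibrium of $\mathcal G_n(R)$ with $R\in(1,\infty]$, and put $\eta=C\sqrt{\varepsilon+1/n}$.*

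*(i) There is an $\eta$-solution such that*

$$\sum_i\big(|\mathbb EA_i-a_i|+|\mathbb EB_i-b_i|\big)+\frac1n\sum_i|\bar\psi_i-V(t_i)|\le\eta .$$

*(ii) For fixed $2<R<\infty$, it can be chosen so that, in addition,*

$$\frac1n\sum_i\big(d_L(nA_i,nA_i^*)+d_L(nB_i,nB_i^*)\big)\longrightarrow0\qquad\text{as }\varepsilon+1/n\to0,$$

*uniformly over the values allowed by (A0) and over the $\varepsilon$-equilibria.*

The proof is in Appendix C. The function $V$ and the set of $\eta$-solutions are the same for all $R\ge2$. Applying Theorem 4.4 at one exponent and Theorem 4.3 at another therefore gives the following corollary. When $\eta>1/2$ or $n<n_0$, it holds trivially after enlarging $C$.

**Corollary 4.5.** *Assume (A0), fix the values and budgets, and let $R,R'\in[2,\infty]$. For every $\varepsilon$-equilibrium of $\mathcal G_n(R)$, there is a $C\sqrt{\varepsilon+1/n}$-equilibrium of $\mathcal G_n(R')$ in which the payoff of each player $P$ differs by at most $C\sqrt{\varepsilon+1/n}\;W_P$.*

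The Colonel Blotto strategies themselves do not carry over. Vu et al. show that the IU marginals approach uniform-type laws, whereas for $2<R<\infty$ the laws in Theorem 4.4(ii) are purely atomic. After rescaling by $n$, the two families lie in disjoint compact sets of laws. Hence, at such a fixed $R$, the error of the IU strategies does not tend to zero as $n$ grows.

### 4.3. Approximate Equilibria of the Constant-sum Game

When $w_i^A=w_i^B$ for all $i$, the unique solution has $t_i=X_A/X_B$. Write $W=W_A=W_B$.

**Corollary 4.6.** *Assume (A0) and common values, and let $R\in(1,\infty]$.*

*(i) The max-min and the min-max of the payoff of $A$ are both within $CW/n^2$ of $V(X_A/X_B)\,W$.*

*(ii) The order $n^{-2}$ in (i) cannot be improved at $R=2$. For equal values, $X_B=2X_A$ and odd $n$, the min-max is at most $\big(\frac14-\frac1{20n^2}\big)W$.*

If $1<R<2$, then $V$ is concave with $V(0)=0$, $V(1)=1/2$ and $V'(1)=R/4<1/2$. Thus $V(t)>t/2$ on $(0,1)$, and the weaker player's limiting share strictly exceeds her Colonel Blotto share. The threshold $2$ in Corollary 4.5 is therefore sharp.

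## 5. The Equilibrium Bids for $R>2$

By Theorem 4.4(ii), the remaining object to describe is the Tullock law.

**Theorem 5.1.** *Fix $2<R<\infty$.*

*(i) There is exactly one Tullock law. It consists of atoms $1>y_1>y_2>\cdots\to0$, with probabilities $p_k>0$. For $x>0$, the equality $\mathbb E\psi(x,Y)=x$ holds exactly at these atoms.*

*(ii) There are $K,c>0$ and $\kappa\in\mathbb R$, depending only on $R$, such that as $k\to\infty$,*

$$y_k=K\exp\left(-2\pi\sqrt{\frac{k+\kappa}{R(R-2)}}\right)\Big(1+O(e^{-c\sqrt k})\Big),$$

$$p_k=y_k\,\sin\frac\pi R\,\sqrt{\frac{R}{(R-2)(k+\kappa)}}\ \Big(1+O(e^{-c\sqrt k})\Big).$$

The discreteness and uniqueness in (i) are due to Ewerhart (2015, 2024). We include short proofs because they arise on the way to (ii).

By (ii), the number of atoms above $x$ is asymptotic to $\frac{R(R-2)}{4\pi^2}\ln^2(1/x)$ as $x\to0$. Moreover, $y_{k+1}/y_k\to1$ and $p_k\sim\frac R\pi\sin\frac\pi R\,(y_k-y_{k+1})$, so

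$$\mathbb P(Y\le x)\sim\frac{\sin(\pi/R)}{\pi/R}\,x\qquad(x\to0).$$

Near zero, the atoms thus imitate a uniform distribution. Its density tends to the Colonel Blotto density $1$ as $R\to\infty$.

The proof, in Appendix D, continues the relative loss of a deviating bidder to complex values of the log-bid. Each atom creates a double zero and two simple poles in a certain strip, and the argument principle shows that there are no other zeros. This yields an exact formula for the Laplace transform of a smooth function that counts the atoms. A double pole of that transform gives (ii).

The shape of the support also shows that some modification of the marginals, such as that in Definition 4.2, is necessary.

**Proposition 5.2.** *Let $2<R<\infty$. For every $n$ and every solution, no mixed strategy of $A$ has the marginals $(A_i^*)_{i\in[n]}$, and no mixed strategy of $B$ has the marginals $(B_i^*)_{i\in[n]}$.*

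## 6. Conclusion

Under bounded values, the approximate equilibria of large Lottery Blotto games with any exponent $R>1$ are governed by one explicit effective CSF. Expected allocations and payoffs reach their Colonel Blotto form at $R=2$. For $2<R<\infty$, the limiting bids are discrete and cluster at zero at a root-exponential rate.

We have not constructed exact mixed equilibria at finite $n$, and we have not evaluated the constants $K$ and $\kappa$. We also do not know whether the rate in Corollary 4.6(i) can be improved for fixed $2<R<\infty$.

## Appendix A. Proofs of the Preliminary Results

### A.1. Proof of Lemma 3.2

(i) Let $g(t)=t^r/(1+t^r)$. The ratio $g(t)/t$ attains its maximum $c_R\le1$ at $t_R$, so $g'(t_R)=c_R$. For $t\ge t_R$,

$$g''(t)=\frac{rt^{r-2}\big((r-1)-(r+1)t^r\big)}{(1+t^r)^3}\in[-6,0].$$

The identity $V(t)+V(1/t)=1$ is immediate. It follows that $V$ is $C^1$ and that $h(t)=h(1/t)$. On each of the three pieces, $V''\in[-6,0]$. For $t\le1$ we have $1/4\le V'(1)\le V'(t)\le c_R\le1$, which gives the bounds on $h$.

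(ii) By scale invariance and the symmetry between the players, it suffices to prove

$$\mathbb E\psi(x,Z_{1/t})\le V(t)+V'(t)(x-t)\qquad(x>0).\tag{A.1}$$

The case $x=0$ then follows because $\psi$ is non-decreasing in $x$.

*Case 1: $t\le1/t_R$.* Here $Z_{1/t}=Z$. If $R>2$, the right side is $x/2$. The inequality follows from (3.1), or directly if $R=\infty$. If $R\le2$, the left side is $g(x)$. The function equal to $c_Rx$ on $[0,t_R]$ and to $g(x)$ beyond is concave and majorizes $g$. The right side of (A.1) is its tangent at $t$.

*Case 2: $t>1/t_R$.* Put $q=q(1/t)=1/(t\,t_R)$. Case 1 at the point $1/t_R=qt$ gives

$$\mathbb E\psi(x,Z_{1/t})=1-q+q\,\mathbb E\psi(qx,Z)\le1-q+q\big[1-c_Rt_R+c_Rt_R^2\,q(x-t)\big].$$

The last expression equals $1-c_R/t+(c_R/t^2)(x-t)$, as required. ∎

### A.2. Proof of Lemma 3.4

With $t_i=v_i^A/(\gamma v_i^B)$, equation (3.4) reads $\sum_iv_i^Bh(t_i)(X_A-X_Bt_i)=0$. The left side is continuous in $\gamma$, negative for small $\gamma$ and positive for large $\gamma$. At a root, put $\lambda_B=\sum_iv_i^Bh(t_i)/X_B$ and $\lambda_A=\gamma\lambda_B$. Then $\sum_ib_i=X_B$ and $\sum_ia_i=\sum_it_ib_i=X_A$.

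For an $\eta$-solution with $\eta\le1/2$, the ratio $\sum_ia_i/\sum_ib_i$ is within a factor $3$ of $X_A/X_B$. It lies between $\min_it_i$ and $\max_it_i$, whose ratio is at most $M^2$. So all $t_i$, and hence all $h(t_i)$, lie between positive constants. The same then holds for the ratios $a_i/a_j$ and $b_i/b_j$, which gives the remaining bounds. ∎

## Appendix B. Proof of Theorem 4.3 and Related Results

### B.1. Proof of Lemma 4.1

We show by induction that the sum can be confined to an interval of length $\Delta$. Such an interval contains the mean. Let $Q$ be the quantile function of the current sum, and $\tilde Q$ that of the next law. Couple them as $Q(U)$ and $\tilde Q(1-U)$, with $U$ uniform on $(0,1)$. Between any two points $u<u'$, the first term changes by an amount in $[0,\Delta]$ and the second by an amount in $[-\Delta,0]$. Their sum therefore has oscillation at most $\Delta$. ∎

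### B.2. Proof of Theorem 4.3

Let $S$ be any of the four scaling factors. The variable $U=E_{3-g}/m_g$ that defines it has mean zero, and $|U|\le\rho\le1/2$. Hence $1/(1-U)\le1+U+2U^2$. With $\delta=2\eta+6\rho^2$, we get

$$\mathbb E[1/S]\le(1+\eta)(1+\rho^2)(1+2\rho^2)\le1+\delta,\qquad \mathbb ES\le\frac1{1-\eta}\le1+\delta .$$

Let $A_i,B_i$ be the CN bids. We have $B_i=SB_i^*$ with $S$ independent of $B_i^*$. Conditioning on $S$ and using (3.2), we obtain, for all $x\ge0$,

$$\mathbb E\psi(x,B_i)=\mathbb E\psi(x/S,B_i^*)\le V(t_i)+h(t_i)\Big(\frac{(1+\delta)x}{a_i}-1\Big).\tag{B.1}$$

Put $\delta'=(1+\delta)^2-1\le C(\eta+n^{-2})$. By independence again, $\mathbb EA_i\le(1+\delta)a_i$. Averaging (B.1) over $A_i$ gives $\bar\psi_i\le V(t_i)+\delta'$. The same argument for the other player gives $\bar\psi_i\ge V(t_i)-\delta'$.

Now let $\boldsymbol x$ be a pure strategy of $A$, and let $m=\sum_ia_i$. We have $v_i^Ah(t_i)=\lambda_Aa_i$, so $\lambda_Am\le1$. Also $X_A\le(1+\delta)m$. By (B.1),

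$$\sum_iv_i^A\,\mathbb E\psi(x_i,B_i)\le\sum_iv_i^AV(t_i)+\lambda_A\big((1+\delta)X_A-m\big)\le\sum_iv_i^AV(t_i)+\delta'.\tag{B.2}$$

So $A$ gains at most $2\delta'W_A$ by deviating. The argument for $B$ is the same. ∎

### B.3. Proof of Corollary 4.6

For $n\ge n_0$, part (i) is (B.2) and its analogue for $B$, with $\eta=0$. Smaller $n$ are covered by enlarging $C$.

For (ii), normalize to unit values, $X_B=n$ and $X_A=n/2$. Let $B$ bid $1$ everywhere. We may assume that $A$ spends her whole budget. Let $\|x\|$ be the distance from $x$ to the nearest integer. Checking the ranges $[0,\frac12]$, $[\frac12,\frac32]$ and $[\frac32,\infty)$ separately gives

$$\frac x2-\frac{x^2}{1+x^2}=\frac{x(1-x)^2}{2(1+x^2)}\ge\frac{\|x\|^2}5 .$$

Since $n$ is odd, $\sum_i\|x_i\|\ge1/2$, and so $\sum_i\|x_i\|^2\ge1/(4n)$. The payoff of $A$ is at most $n/4-1/(20n)$. ∎

## Appendix C. Proof of Theorem 4.4

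Put $\varepsilon'=\varepsilon+M/n$, $\bar a_i=\mathbb EA_i$ and $\bar b_i=\mathbb EB_i$. We may assume that $\varepsilon'$ is below a small constant. Otherwise (i) holds for any solution after enlarging $C$.

*Step 1: Multipliers.* Let $\varphi_i(x)=\mathbb E\psi(x,B_i)$. Let $\Phi_A(X)$ be the supremum of $\sum_iv_i^A\,\mathbb E\varphi_i(A_i')$ over finitely supported $A_i'\ge0$ with $\sum_i\mathbb EA_i'\le X$. This function is concave and non-decreasing, with values in $[0,1]$. Define $\Phi_B$ in the same way.

We use the usual duality-gap argument for separable problems (Aubin and Ekeland, 1976). For fixed supports, the best probabilities solve a linear program with $n+1$ constraints besides nonnegativity. At a vertex, at most one $A_i'$ is random. Replacing it by zero gives a feasible pure strategy and loses at most $M/n$. Hence

$$\Phi_A(X_A)\le\sum_iv_i^A\bar\psi_i+\varepsilon',\qquad\Phi_B(X_B)\le\sum_iv_i^B(1-\bar\psi_i)+\varepsilon'.\tag{C.1}$$

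Let $\lambda_A\ge0$ be a supergradient of $\Phi_A$ at $X_A$, and put

$$r_i^A=\sup_{x\ge0}\{v_i^A\varphi_i(x)-\lambda_Ax\}-(v_i^A\bar\psi_i-\lambda_A\bar a_i)\ \ge0.$$

Every $\boldsymbol x\in\mathbb R^n_{\ge0}$ satisfies $\sum_iv_i^A\varphi_i(x_i)\le\Phi_A(X_A)+\lambda_A(\sum_ix_i-X_A)$. Together with (C.1), this gives

$$\sum_ir_i^A+\lambda_A\Big(X_A-\sum_i\bar a_i\Big)\le\varepsilon'.\tag{C.2}$$

Both terms on the left are nonnegative. Define $\lambda_B$ and $r_i^B$ symmetrically.

We claim that $c\le\lambda_A,\lambda_B\le C$. Concavity gives $\lambda_A\le1/X_A$. For the lower bound, note that $\psi(x,y)\ge1-y/x$ for $x>0$. Bidding $x_i=Xv_i^A$ therefore shows that $\Phi_A(X)\ge1-X_B/X$. Likewise $\Phi_B(X)\ge1-X_A/X$, so by concavity

$$\Phi_B(X_B)\ge c_0:=\frac{X_B}{2(2X_A+X_B)}.$$

Since $v_i^A\ge v_i^B/M^2$, (C.1) now gives

$$\Phi_A(X_A)\le1-(c_0-\varepsilon')/M^2+\varepsilon'\le1-c_1,\qquad c_1:=c_0/(2M^2).$$

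At $X=2X_B/c_1$ we obtain $1-c_1/2\le\Phi_A(X)\le1-c_1+\lambda_AX$. Thus $\lambda_A\ge c_1^2/(4X_B)$. The bounds on $\lambda_B$ are symmetric.

*Step 2: Expected allocations and winning probabilities.* Define $t_i,a_i,b_i$ from these multipliers by (3.3). Put $\delta_i=r_i^A/v_i^A+r_i^B/v_i^B$, so that $\sum_i\delta_i\le2Mn\varepsilon'$.

Fix a battlefield and drop its index. Put $z_A=v^A/\lambda_A$ and $z_B=v^B/\lambda_B$. Both lie in $[c/n,C/n]$, and $t=z_A/z_B$. Let

$$H=\bar\psi-\bar a/z_A+\bar b/z_B.$$

Take $t'>0$ and $b'>\bar b$. By (3.2), the bid $t'b'Z_{t'}$ wins with probability at least $V(t')$ against the actual bid of $B$. Use this bid in the definition of $r^A$ and let $b'\downarrow\bar b$. This gives

$$V(t')-(t'-t)\,\bar b/z_A\le H+\delta.$$

We have $V'(t)=b/z_A$, and $V'$ is $6$-Lipschitz. For $0\le d<\min\{t,1/t\}$, choose $t'=t\pm d$ with the favorable sign, and argue symmetrically for $B$. We obtain

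$$V(t)+d\,\frac{|b-\bar b|}{z_A}-3d^2\le H+\delta,\qquad 1-V(t)+d\,\frac{|a-\bar a|}{z_B}-3d^2\le1-H+\delta .$$

Taking $d=0$ gives $|H-V(t)|\le\delta$. Adding the two inequalities, and using $a/z_A=b/z_B$, we get

$$d\Big(\frac{|b-\bar b|}{z_A}+\frac{|a-\bar a|}{z_B}\Big)\le2\delta+6d^2,\qquad|\bar\psi-V(t)|\le\delta+\frac{|a-\bar a|}{z_A}+\frac{|b-\bar b|}{z_B}.\tag{C.3}$$

Take $d=\sqrt{\varepsilon'}$ and sum over the battlefields. This proves the estimate in (i). By (C.2), $0\le X_A-\sum_i\bar a_i\le C\varepsilon'$, and likewise for $B$. So $(\lambda_A,\lambda_B)$ is a $C\sqrt{\varepsilon'}$-solution.

*Step 3: Marginals.* Fix $2<R<\infty$. The average of the $\delta_i$ tends to zero, and $d_L\le1$. It therefore suffices to show that the two Lévy distances tend to zero along every sequence of battlefields, taken from any games, with $\delta\to0$.

Multiply all bids, and $a,b,z_A,z_B$, by $n$. Along a subsequence, $z_A$ and $z_B$ converge to positive limits, and we reuse the same letters for all limits. By symmetry, assume $t\le1$. Then $V(t)=h(t)=t/2$, $a=tz_A/2$ and $b=z_A/2$. By (C.3), $\bar a\to a$, $\bar b\to b$ and $\bar\psi\to t/2$.

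The bids are tight. Along a further subsequence, they converge in law to independent variables $A_\infty,B_\infty$ with means at most $a,b$. Passing to the limit in the definitions of $r^A$ and $r^B$ gives

$$\mathbb E\psi(x,B_\infty)\le x/z_A,\qquad\mathbb E\psi(y,A_\infty)\le1-t+y/z_B\qquad(x,y>0).\tag{C.4}$$

By the first inequality, $B_\infty/z_A$ has the Tullock law, and

$$\mathbb E\psi(B_\infty,A_\infty)\ge1-a/z_A=1-t+b/z_B.$$

So the second inequality in (C.4) is an equality at every atom of $B_\infty$. These atoms tend to zero, which gives $\mathbb P(A_\infty=0)=1-t$. Conditionally on $A_\infty>0$, the variable $A_\infty/z_A$ then satisfies (3.1). By uniqueness of the Tullock law, $A_\infty\sim aZ_t$ and $B_\infty\sim bZ_{1/t}$. These laws depend continuously on $(a,b,t)$, which proves (ii). ∎

## Appendix D. Proofs of the Results in Section 5

Fix $2<R<\infty$. Constants may now depend on $R$. Put

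$$\omega=1/R\in(0,\tfrac12),\qquad\chi=\pi/2-\pi\omega\in(0,\pi/2).$$

### D.1. The Loss Function

Let $Y$ have a Tullock law, and put $\varphi(x)=\mathbb E\psi(x,Y)$. Letting $x\downarrow0$ in (3.1) shows that $Y>0$ almost surely. If $\tilde Y$ is independent of $Y$ and has any Tullock law, then

$$1=\mathbb E\psi(\tilde Y,Y)+\mathbb E\psi(Y,\tilde Y)\le\mathbb E\tilde Y+\mathbb EY\le1.$$

So every Tullock law has mean $1/2$ and is concentrated on the *contact set* $\{x>0:\varphi(x)=x\}$. Since $\varphi<1$ and $\varphi$ is real analytic on $(0,\infty)$, this set lies in $(0,1)$ and can accumulate only at zero.

At a contact point, $\varphi'=1$. If $Y$ had a smallest atom $y$, then $\psi(y,Y)\le1/2$, and

$$y\varphi'(y)=R\,\mathbb E\big[\psi(y,Y)(1-\psi(y,Y))\big]\ge\tfrac R2\varphi(y)>y.$$

This is impossible. Hence the atoms form an infinite sequence $y_k\downarrow0$, with probabilities $p_k$.

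Write $y_k=e^{-\omega s_k}$, so that $0<s_k\uparrow\infty$. For $z=s+\mathrm i\tau$, define the meromorphic functions

$$f(z)=\sum_k\frac{p_k}{1+e^{z-s_k}},\qquad D(z)=1-e^{\omega z}f(z).$$

For real $s$ and $x=e^{-\omega s}$, we have $D(s)=1-\varphi(x)/x\in[0,1)$. Thus $D$ vanishes to order at least two at each $s_k$. Its poles in $|\tau|\le2\pi$ are simple and lie at $s_k\pm \mathrm i\pi$. Also $D(\bar z)=\overline{D(z)}$. We record three more properties.

**(P1) Size.** For $\varrho\ge0$ we have $|1+\varrho e^{\mathrm i\tau}|\ge(1+\varrho)|\cos(\tau/2)|$. Hence

$$|f(z)|\le\frac{\min\{1,e^{-\omega s}\}}{|\cos(\tau/2)|},\qquad|D(z)|\le1+\frac1{|\cos(\tau/2)|}.$$

By Cauchy's estimates, every derivative of $D$ is bounded on $\mathbb R$. Since $f$ is bounded for $s\le-1$, the function $D-1$ and its derivatives are $O(e^{\omega s})$ as $s\to-\infty$, uniformly in $\tau$.

**(P2) The outer strip.** Let $\pi\le\tau\le2\pi$, with $z$ not a pole. Each term of $f$ has argument in $[0,2\pi-\tau]$. So each term of $e^{\omega z}f$ has argument in $[\pi\omega,\pi\omega+\pi]$, and

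$$\operatorname{Im}\big(e^{-\mathrm i\pi\omega}D(z)\big)\le-\sin\pi\omega .$$

In particular, $|D|\ge\sin\pi\omega$ there, and the principal logarithm $\operatorname{Log}D$ is analytic there.

**(P3) The boundary line.** Since $f$ has period $2\pi \mathrm i$,

$$\Lambda(s)=\Lambda_1(s)+\mathrm i\Lambda_2(s):=\operatorname{Log}D(s+2\pi \mathrm i)=\operatorname{Log}\big(1-e^{2\pi \mathrm i\omega}(1-D(s))\big).$$

The last expression is a smooth function of $D(s)\in[0,1]$. The number inside the logarithm lies on the segment from $1$ to $1-e^{2\pi \mathrm i\omega}=2\sin(\pi\omega)e^{-\mathrm i\chi}$. Hence $-\chi\le\Lambda_2\le0$, and $\Lambda_2(s)=-\chi$ whenever $D(s)=0$.

### D.2. Zeros, and Proof of Theorem 5.1(i)

Put $u=\ln|D|$ and $J(s)=\int_{-2\pi}^{2\pi}u(s+\mathrm i\tau)\,d\tau$. The singularities of $u$ are logarithmic, so $J$ is continuous. By (P1), $J(-\infty)=0$, and $\int_{-2\pi}^{2\pi}u^+(s+\mathrm i\tau)\,d\tau\le C$ for all $s$.

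**Lemma D.1.** *The only zeros of $D$ in $|\tau|\le2\pi$ are the $s_k$, and each has order exactly two. Moreover,*

$$J(s)=2\int_{-\infty}^s\Lambda_2,\qquad\text{and}\qquad\int_{-2\pi}^{2\pi}|u(s+\mathrm i\tau)|\,d\tau\le C(1+|s|).\tag{D.1}$$

*Proof.* Let $E(s)$ be the number of zeros minus the number of poles in the half-strip $\{\operatorname{Re}z<s,\ |\tau|<2\pi\}$. Each pair of poles $s_k\pm \mathrm i\pi$ cancels a double zero at $s_k$. So $E$ counts the remaining zeros with multiplicity, and it is nonnegative and non-decreasing.

Apply the argument principle, for $s$ outside the discrete set of real parts of zeros and poles. Each horizontal side contributes $-\Lambda_2(s)$. By the Cauchy–Riemann equations, the vertical side contributes $J'(s)$. Thus

$$J'(s)=2\pi E(s)+2\Lambda_2(s).$$

If $E$ were ever positive, then $J'\ge2\pi-2\chi>0$ from that point on. But $J$ is bounded above. So $E\equiv0$, which proves the claim about zeros and the formula for $J$. That formula gives $J(s)\ge-C(1+|s|)$. The last bound follows from $|u|=2u^+-u$. ∎

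So the contact set is exactly the set of atoms. By Section D.1, any two Tullock laws then have the same atoms.

Suppose that the corresponding functions differ, and put $g=f-\tilde f\not\equiv0$. This function has period $2\pi \mathrm i$. Modulo the period, its poles are among the points $s_k+\mathrm i\pi$ and are simple, while it vanishes to order at least two at each $s_k$. By the argument principle, $s\mapsto\int_{-\pi}^{\pi}\ln|g(s+\mathrm i\tau)|\,d\tau$ is convex. By (P1), it is bounded above on $\mathbb R$ and tends to $-\infty$ at $+\infty$. No real-valued convex function has both properties. This proves Theorem 5.1(i). ∎

### D.3. Exponential Decay of the Loss

**Lemma D.2.** *We have $\Lambda_2(+\infty)=-\chi$. There is $c_*\in(0,\omega/2)$ such that $\Lambda',\Lambda'',\Lambda'''$ are $O(e^{-2c_*|s|})$ on $\mathbb R$.*

*Proof.* The function $\Lambda_2$ is nonpositive and Lipschitz, and it equals $-\chi$ on the unbounded set $\{s_k\}$. By (D.1), $J$ decreases to $-\infty$.

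We next bound $u(s)$ in terms of $J$. The function $u$ is subharmonic in $|\tau|<\pi$. The mean value inequality on the disc of radius $2$ about $s$, together with (P1), gives

$$u(s)\le C-\frac1{4\pi}\int_{s-1}^{s+1}\!\int_{-1}^{1}u^-(s'+\mathrm i\tau)\,d\tau\,ds'.$$

For $1\le\tau<\pi$, the function $u$ is bounded above on the strip $|\operatorname{Im}z|\le\tau$. The Poisson inequality for that strip and the symmetry of $u$ give

$$u(s)\le\int_{\mathbb R}\frac{u(s'+\mathrm i\tau)\,ds'}{2\tau\cosh\frac{\pi(s-s')}{2\tau}}\le\ln\Big(1+\frac1{\cos(\tau/2)}\Big)-c\int_{s-1}^{s+1}u^-(s'+\mathrm i\tau)\,ds'.$$

Integrate this over $\tau\in[1,\pi)$. For $\pi\le|\tau|\le2\pi$, the function $u^-$ is bounded by (P2). Combining the three ranges, and using that $J$ is non-increasing and $u(s)\le0$, we obtain

$$-2J(s-1)\le\int_{s-1}^{s+1}\!\int_{-2\pi}^{2\pi}u^-(s'+\mathrm i\tau)\,d\tau\,ds'\le C(1-u(s)).$$

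Therefore $D(s)\le e^{1+cJ(s-1)}$, and so $D(s)\to0$ as $s\to+\infty$. By (P3), $\Lambda_2(s)\to-\chi$, and hence $J(s)\sim-2\chi s$. The same bound now shows that $D$ decays exponentially at $+\infty$.

On a unit interval, Landau's inequality gives $\|G'\|_\infty\le C\big(\|G\|_\infty+\|G\|_\infty^{1/2}\|G''\|_\infty^{1/2}\big)$ for any $C^2$ function $G$. All derivatives of $D$ are bounded, so three applications show that $D',D'',D'''$ decay exponentially at $+\infty$. They do so at $-\infty$ by (P1). The chain rule in (P3) finishes the proof. ∎

For $j=1,2$, put

$$L_j(\xi)=\int_{\mathbb R}\Lambda_j'(s)e^{-\xi s}\,ds,\qquad L=L_1+\mathrm iL_2 .$$

These functions are analytic in $|\operatorname{Re}\xi|<2c_*$, and $L_2(0)=-\chi$. Two integrations by parts show that they are $O(|\xi|^{-2})$ in $|\operatorname{Re}\xi|\le c_*$.

### D.4. The Counting Function

Consider the real function

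$$F(s)=e^{\omega s}f(s+\mathrm i\pi)=\sum_k\frac{p_ke^{\omega s}}{1-e^{s-s_k}}.$$

With $\varrho=e^{s-s_k}$, the derivative of its $k$-th term is $p_ke^{\omega s}(\omega+(1-\omega)\varrho)/(1-\varrho)^2>0$. So $F$ increases from $0$ to $+\infty$ on $(-\infty,s_1)$, and from $-\infty$ to $+\infty$ on each $(s_k,s_{k+1})$. There is thus a continuous increasing function $\theta$ with

$$\cot\theta(s)=\frac{\cos\pi\omega-F(s)}{\sin\pi\omega},\qquad\theta(-\infty)=\pi\omega .$$

It is real analytic, including at each $s_k$, where $\tan\theta$ is analytic. Near $s_k$ we have $F(s)\sim-p_k/(y_k(s-s_k))$. Hence $\theta$ encodes both the atoms and their probabilities:

$$\theta(s_k)=k\pi,\qquad p_k=\frac{y_k\sin\pi\omega}{\theta'(s_k)}.\tag{D.2}$$

Let $N(s)=\#\{k:s_k\le s\}$. Since $e^{-\mathrm i\pi\omega}D(s+\mathrm i\pi)=\sin(\pi\omega)(\cot\theta(s)-\mathrm i)$, we have

$$\operatorname{Im}\operatorname{Log}D(s+\mathrm i\pi)=\pi\omega-\theta(s)+\pi N(s)\qquad(s\notin\{s_k\}).\tag{D.3}$$

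**Lemma D.3.** *For $0<\operatorname{Re}\xi<2c_*$, the following integral converges absolutely, and*

$$\int_{\mathbb R}\theta'(s)e^{-\xi s}\,ds=\frac{2\sin(\pi\xi)\,L_1(\xi)+(1-2\cos\pi\xi)\,L_2(\xi)}{2-2\cos\pi\xi}.\tag{D.4}$$

*Proof.* Since $\theta'\ge0$, it suffices by analytic continuation to treat real $\xi\in(0,2c_*)$.

*Step 1: The full strip.* Integrate $e^{-\xi z}D'(z)/D(z)$ around $\{\operatorname{Re}z<T,\ |\tau|<2\pi\}$, where $T\notin\{s_k\}$. There is no contribution from $-\infty$, because $\xi<\omega$. By Lemma D.1 and the residue theorem,

$$(2-2\cos\pi\xi)\sum_{s_k<T}e^{-\xi s_k}=-\frac1\pi\operatorname{Im}\Big(e^{-2\pi \mathrm i\xi}\int_{-\infty}^T\Lambda'(s)e^{-\xi s}ds\Big)+I(T),$$

where the real number $I(T)$ comes from the vertical side. Put $J_\xi(T)=\int_{-2\pi}^{2\pi}u(T+\mathrm i\tau)\cos(\xi\tau)\,d\tau$. Using $D'/D=\partial_su-\mathrm i\,\partial_\tau u$ and integrating by parts in $\tau$, we find

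$$2\pi I(T)=e^{-\xi T}\big[J_\xi'(T)+\xi J_\xi(T)-2\sin(2\pi\xi)\Lambda_1(T)\big].$$

The function $J_\xi$ is continuous and piecewise $C^1$, and it is $O(1+|T|)$ by (D.1). The function $\Lambda_1$ is bounded. An integration by parts in $T$ then shows that $\int_T^{T+1}I\to0$ as $T\to\infty$. Averaging the residue identity over $[T,T+1]$ and using monotone convergence, we obtain

$$\pi\sum_ke^{-\xi s_k}=-\frac{\operatorname{Im}\big(e^{-2\pi \mathrm i\xi}L(\xi)\big)}{2-2\cos\pi\xi}.\tag{D.5}$$

*Step 2: The outer strip.* Let $\pi<\tau<2\pi$. On $\tau\le\operatorname{Im}z\le2\pi$, the function $\operatorname{Log}D$ is analytic and bounded, and it is $O(e^{\omega s})$ at $-\infty$. By Cauchy's theorem and an integration by parts,

$$\xi\int_{\mathbb R}\operatorname{Log}D(s+\mathrm i\tau)\,e^{-\xi s}\,ds=e^{\mathrm i\xi(\tau-2\pi)}L(\xi).$$

Take imaginary parts and let $\tau\downarrow\pi$. Dominated convergence applies because $|\operatorname{Im}\operatorname{Log}D|\le C\min\{1,e^{\omega s}\}$. By Tonelli's theorem,

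$$\xi\int_{\mathbb R} N(s)e^{-\xi s}ds=\sum_ke^{-\xi s_k},\qquad \xi\int_{\mathbb R}(\theta(s)-\pi\omega)e^{-\xi s}ds=\int_{\mathbb R}\theta'(s)e^{-\xi s}ds.$$

So (D.3) gives

$$\int_{\mathbb R}\theta'(s)e^{-\xi s}\,ds=\pi\sum_ke^{-\xi s_k}-\operatorname{Im}\big(e^{-\mathrm i\pi\xi}L(\xi)\big).$$

Substitute (D.5) and use $e^{-2\pi \mathrm i\xi}+(2-2\cos\pi\xi)e^{-\mathrm i\pi\xi}=2e^{-\mathrm i\pi\xi}-1$. The result is

$$\frac{\operatorname{Im}\big((1-2e^{-\mathrm i\pi\xi})L(\xi)\big)}{2-2\cos\pi\xi},$$

which is the right side of (D.4). ∎

### D.5. Proof of Theorem 5.1(ii)

The right side of (D.4) is meromorphic in $|\operatorname{Re}\xi|\le c_*$, and it is $O(|\xi|^{-2})$ as $|\operatorname{Im}\xi|\to\infty$. Its only pole there is a double pole at zero, with leading term

$$\frac{-L_2(0)}{\pi^2\xi^2}=\frac{1-2\omega}{2\pi\xi^2}.$$

Invert the Laplace transform on the line $\operatorname{Re}\xi=c_*$, and move the line to $\operatorname{Re}\xi=-c_*$. The residue at zero gives, for some real $s_0$,

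$$\theta'(s)=\frac{1-2\omega}{2\pi}(s+s_0)+O(e^{-c_*s})\qquad(s\to+\infty).$$

Integrating, we get, for some real $\kappa$,

$$\theta(s)=\frac{1-2\omega}{4\pi}(s+s_0)^2-\pi\kappa+O(e^{-c_*s}).$$

Since $\theta(s_k)=k\pi$, it follows that

$$s_k+s_0=2\pi\sqrt{\frac{k+\kappa}{1-2\omega}}+O(e^{-c\sqrt k}),\qquad\theta'(s_k)=\sqrt{(1-2\omega)(k+\kappa)}+O(e^{-c\sqrt k}).$$

Now $y_k=e^{-\omega s_k}$ and $\omega/\sqrt{1-2\omega}=1/\sqrt{R(R-2)}$. This gives the formula for $y_k$, with $K=e^{\omega s_0}$. The formula for $p_k$ follows from (D.2). ∎

### D.6. Proof of Proposition 5.2

Suppose that a mixed strategy of $A$ has the marginals $A_i^*$. Its total is at most $X_A$ and has mean $X_A$, so it equals $X_A$ almost surely. Its law is discrete, and it has infinitely many atoms because $A_1^*$ does.

Each coordinate takes values in a set consisting of zero and one sequence decreasing to zero. In such a set, every infinite sequence has a non-increasing subsequence. As in Dickson's lemma, start from a sequence of distinct atoms and extract subsequences one coordinate at a time. We obtain two distinct atoms $\boldsymbol x,\boldsymbol x'$ with $x_i\ge x_i'$ for every $i$. Their totals cannot both be $X_A$. The argument for $B$ is the same. ∎
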